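# Quarantine Numbers: Machine Influence After an Attack on Identical Servers with Restricted Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine schedulers that share servers with self-interested humans can influence how the humans react to an attack. We study how this influence depends on who may use which server. We consider $n$ identical servers, an additive attack on one of them, and arbitrary access constraints that permit an even load. Our metric is the fraction of the gap between selfish and optimal cost that the best machine policy recovers. For linear delays and every attack strength, this fraction is at most $(n-k)/(k(n-1))$, where $k$ measures the separation between the machines and the attacked server, and the bound is attained. For delays $x^d$, the largest possible fraction has order $k^{-1/(2d-1)}$. For every smooth, convex, strictly increasing delay function, the fraction tends to $(p-q)/(q(p-1))$ as the attack weakens. Here $p\ge2$ counts the servers that can share the attacked server's load, and $q$ is the size of the smallest set the machines can quarantine. Finally, for linear delays, deciding whether any recovery is possible is NP-complete, yet the best fraction can be approached within any fixed additive error in polynomial time.

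## I. Introduction

Shared infrastructure is increasingly used by people and autonomous agents at once. A designer can program the agents but cannot command the people. The agents must therefore influence the people through the congestion they create, and an agent can create congestion only where it has permission to act.

Brown [1] examined this issue in a model of *emergent security*. An attacker slows down one server, human schedulers move to the fastest servers available to them, and machine schedulers try to minimize total delay. With identical linear servers and unrestricted access, machines that control a $1/n$ share of the jobs make the collective response optimal. Brown then solved one constrained system, in which the machines are barred from the attacked server. There, uncoordinated machines achieve nothing, and a machine that anticipates the human response achieves little. Other constraints were left for further study.

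An anticipating machine is a Stackelberg leader [2]. When every job can use every one of a set of parallel links, optimal leadership is NP-hard [3], but its cost admits a fully polynomial approximation scheme [4]. Also known are the mass a leader needs to enforce the optimum [5], the mass it needs to obtain any improvement on parallel linear links [6], and worst-case bounds for general networks [7]. Player-specific access has been studied in atomic games, both for altruists who stabilize an optimum [8] and for a leader who minimizes her own cost [9]. Altruists who do not anticipate the response of others can be harmful [10], [11]. To our knowledge, none of this work determines the value of leadership from the access constraints.

This paper asks: *which feature of the access constraints decides how much the machines can accomplish?* We keep the identical servers and single attack of Brown's constrained system, and allow any access constraints under which the load can be spread evenly. We call the fraction of the gap between selfish and optimal cost that the best policy closes the *recovery*. We obtain four groups of results.

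**Influence decays with separation:** For linear delays and any attack strength, machines at separation $k$ from the attack recover at most a $1/k$ fraction, and we give the sharp bound for every $n$. Brown's example turns out to be a *best* case among systems that bar the machines from the attacked server. For delays $x^d$, the sharp rate is $k^{-1/(2d-1)}$.

**Two integers determine the response to weak attacks:** In the limit of weak attacks, recovery depends only on a *pool size* $p$ and a *quarantine number* $q$. The limit is the same for all smooth, convex, strictly increasing delay functions.

**Uncoordinated machines get all or nothing:** For linear delays, Brown's decision rule is optimal at every attack strength if $q=1$. If $q>1$, it recovers nothing against weak attacks.

**Small gains are hard to find:** For linear delays, deciding whether recovery is positive is NP-complete. An optimal policy that recovers at least $\varepsilon$ can nevertheless be found by solving at most $n^{1/\varepsilon}$ convex programs.

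## II. Model

The servers are $V=\{1,\dots,n\}$, with $n\ge2$. They share a delay function $\tau:[0,\infty)\to[0,\infty)$ that is convex, strictly increasing and twice continuously differentiable. *Linear delay* means $\tau(y)=y$.

Infinitesimal jobs of total mass $n$ form finitely many classes. Class $j$ has mass $r_j>0$ and a nonempty *access set* $A_j\subseteq V$. A *schedule* $z$ divides each class among the servers in its access set, and a class *uses* the servers on which it has positive mass. We write $x_i$ for the load on server $i$, and $x(S)=\sum_{i\in S}x_i$.

Class $j$ is *confined* to $S$ if $A_j\subseteq S$. Let $\mu(S)$ be the mass confined to $S$. By the supply-demand form of Hall's theorem, a vector $x$ with $x(V)=n$ is the load of a schedule if and only if

$$x(S)\ge\mu(S)\quad\text{for all }S\subseteq V. \tag{1}$$

A schedule is *balanced* if its load is the all-ones vector $\mathbf 1$. **Throughout, we assume that a balanced schedule exists.** This holds in the linear systems of [1]. It says that the constraints cost nothing before the attack.

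### A. The attack

An attack of strength $\alpha>0$ on server 1 produces delays $\ell_1=\tau(x_1)+\alpha$ and $\ell_i=\tau(x_i)$ for $i\ne1$. The system cost is

$$\mathcal C(x)=\sum_i x_i\ell_i ,$$

which is $n$ times the average cost used in [1].

### B. Human and machine schedulers

Each class is either *human* or *machine*. A class is *content* if it uses only servers of least delay in its access set. A schedule is *implementable* if all human classes are content.

A *policy* is an allocation of the machine classes. Given a policy, the humans are content exactly when their allocation minimizes the potential [12]

$$\Phi(x)=\sum_i\int_0^{x_i}\tau(y)\,dy+\alpha x_1 .$$

Since $\Phi$ is strictly convex, each policy induces a unique load.

A *team equilibrium* [1] is an implementable schedule in which each machine class minimizes $\mathcal C$ with all other classes held fixed. A system has *strong emergent security* if its team equilibria are optimal for every $\alpha$.

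### C. Recovery

We compare three costs:

- $\mathcal C^*$ is the least cost of any schedule, with unique load $x^*$.
- $\mathcal C^{\rm ne}$ is the *selfish* cost, at which every class is content, with unique load $x^{\rm ne}$.
- $\hat{\mathcal C}$ is the *Stackelberg* cost, the least cost of an implementable schedule. It exists by compactness.

The machines may imitate selfish jobs, so $\mathcal C^*\le\hat{\mathcal C}\le\mathcal C^{\rm ne}$.

**Definition 2.1.** The *recovery* of a system is

$$\rho(\alpha)=\frac{\mathcal C^{\rm ne}-\hat{\mathcal C}}{\mathcal C^{\rm ne}-\mathcal C^*},$$

with $\rho(\alpha)=0$ if the denominator vanishes. The recovery of a particular policy is defined by putting its induced cost in place of $\hat{\mathcal C}$.

An upper bound on $\rho$ applies to every machine decision rule, however well informed or coordinated.

## III. Contributions

All theorems are proved in the Appendix. Several involve the function

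$$\varphi(k,n)=\frac{1/k-1/n}{1-1/n}=\frac{n-k}{k(n-1)}\le\frac1k ,$$

which is decreasing in $k$.

### A. Influence decays with separation

A *human chain* is a sequence of servers $1=i_0,\dots,i_m$, with $m\ge0$, together with human classes $j_1,\dots,j_m$, such that $i_{t-1},i_t\in A_{j_t}$ and some machine class can access $i_m$. Its *footprint* is $\{1\}\cup A_{j_1}\cup\dots\cup A_{j_m}$.

The *separation* $k$ is the least size of a footprint, or $n$ if no chain exists. Thus $k=1$ exactly when a machine can access server 1. If the machines are $D$ human steps from server 1, then $k\ge D+1$.

**Theorem 3.1.** *With linear delay, every system of separation $k$ satisfies*

$$\rho(\alpha)\le\frac{n-k}{k(n-1)}\quad\text{for all }\alpha>0.$$

*For all $n\ge2$ and $1\le k\le n$, some system of separation $k$ attains equality for every $\alpha\in(0,1]$.*

In particular, machines barred from the attacked server always recover less than half of the gap, however many jobs they control. In the constrained system of [1], one unit of humans accesses $\{1,2\}$ and $n-1$ units of machine jobs access $\{2,\dots,n\}$. This is exactly our extremal system for $k=2$.

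The reason for the decay is as follows. To beat the selfish cost, the machines must keep extra load on server 1. To do so from a distance, they must make an entire footprint as slow as server 1, and they pay for each server in it.

The balance assumption cannot be dropped. Take human mass $1/2$ with access $\{1,2\}$, machine mass $5/2$ with access $\{2,3\}$, and $\alpha=3/4+\eta$. For small $\eta>0$, the optimal load is $(1/2,5/4,5/4)$ and the gap is $\eta/2+O(\eta^2)$. The load $(1/2,5/4+\eta,5/4-\eta)$ is implementable and costs only $2\eta^2$ more than the optimum. So $\rho\to1$ although $k=2$.

With steeper delays, influence can reach farther.

**Theorem 3.2.** *Let $\tau(y)=y^d$ for an integer $d\ge1$, and let $k\ge2$. The supremum of $\rho(\alpha)$ over all $n$, all systems of separation $k$, and all $\alpha>0$ is $\Theta(k^{-1/(2d-1)})$. The implied constants depend only on $d$.*

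### B. A closed form for weak attacks

Being close to the attack is not enough, because the machines also need room to displace the humans. The next definition captures this.

**Definition 3.1.** A schedule *seals* a set $K$ if every human class that uses a server of $K$ is confined to $K$. A *quarantine* is a set $K\ni1$ that some balanced schedule seals. The *quarantine number* $q$ is the least size of a quarantine.

Call $S$ *tight* if $\mu(S)=|S|$. In any balanced schedule, this means that every class using $S$ is confined to $S$. Tight sets are therefore closed under intersection.

The *pool* $P$ is the smallest tight set containing server 1, and $p=|P|$. The pool is a quarantine, so $q\le p$. If $p=1$, the jobs on server 1 cannot move, and a balanced schedule is both selfish and optimal.

Let $\delta\in(0,1]$ be the least positive value of $|N-r|$, where $N$ is an integer and $r$ is the total mass of a family of classes. For integer masses, $\delta=1$.

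**Theorem 3.3.** *Let $p\ge2$.*

*(a) For every delay function allowed in Section II,*

$$\lim_{\alpha\downarrow0}\rho(\alpha)=\frac{p-q}{q(p-1)}.$$

*(b) With linear delay and $\alpha\le\delta$, we have $\mathcal C^{\rm ne}=n+\alpha$ and $\rho(\alpha)\ge\varphi(q,p)$. If $\alpha\le\delta/\sqrt n$, then $\rho(\alpha)=\varphi(q,p)$ and*

$$\hat{\mathcal C}=n+\alpha-\frac{\alpha^2}{4}\left(\frac1q-\frac1p\right). \tag{2}$$

The policy behind (2) seals a smallest quarantine and gives it the same total load as the optimum does. Delays inside the quarantine are equalized, and every server outside it carries its optimal load.

The constrained system of [1] has $q=2$ and $p=n$. Dividing (2) by $n$ gives $1+\alpha/n-\alpha^2(n-2)/(8n^2)$, the expression found there. With unrestricted access, $q=1$ if the machine mass is at least 1, and $q=p=n$ otherwise.

Intermediate values arise in simple systems. Take a ring with one unit class for each adjacent pair of servers, at least one of these classes being a machine. Then $p=n$, and $q-1$ is the distance from server 1 to the nearest server that a machine can access.

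### C. Uncoordinated machines get all or nothing

The next result shows that, against weak attacks, team equilibria capture none of the partial gains in (2).

**Theorem 3.4.** *Assume linear delay. A system has strong emergent security if and only if $q=1$. If $q\ge2$ and $\alpha\le\delta/\sqrt n$, every team equilibrium costs at least $n+\alpha$, the cost of ignoring the attack.*

The condition $q=1$ can be tested with one maximum-flow computation. It is the counterpart, under access constraints, of the mass thresholds in [1], [5].

### D. Computing the best policy

For $K\ni1$, let $Q(K)$ be the least cost of a schedule that seals $K$ and has $\ell_i=\ell_1$ for all $i\in K$. Set $Q(K)=\infty$ if there is no such schedule. With linear delay this is a convex quadratic program, which can be solved exactly in polynomial time for rational data [13]. It places no incentive constraints on the humans outside $K$.

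**Theorem 3.5.** *Assume linear delay, and let $\alpha>0$ be arbitrary. Then*

$$\hat{\mathcal C}=\min_{K\ni1}Q(K),$$

*and the machine allocation in a minimizing schedule is an optimal policy. If $\rho(\alpha)\ge\varepsilon>0$, some minimizer has $|K|\le1/\varepsilon$. Hence, for rational input of length $L$, a policy with recovery at least $\rho(\alpha)-\varepsilon$ can be computed in time $n^{1/\varepsilon}L^{O(1)}$.*

The error here is a fraction of the gap $\mathcal C^{\rm ne}-\mathcal C^*$, which may be far smaller than the total cost. The additive error is unavoidable unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a logarithmic factor.

**Theorem 3.6.** *Assume linear delay, and fix a rational $\alpha\in(0,1]$. Deciding whether $\rho(\alpha)>0$ is NP-complete, even with integer masses and one machine class. Under ETH, no algorithm finds a policy with recovery at least $\rho(\alpha)-\varepsilon$ in time $f(\varepsilon)L^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}$, for any function $f$.*

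An argument of Roughgarden [14] turns this into a limit on emergent behavior. Consider a machine decision rule whose equilibria are implementable schedules that always exist, have polynomial length, and can be verified in polynomial time. Suppose they all beat the selfish cost whenever that is possible. Then an equilibrium that fails to do so certifies $\rho=0$, which gives $\mathrm{NP}=\mathrm{coNP}$.

## IV. Conclusion

For identical servers that can be evenly loaded, we have related the influence of machine schedulers to the structure of the access constraints. The pool and the smallest quarantine determine recovery in the limit of weak attacks. For monomial delays, separation limits recovery at every attack strength. A designer should therefore attend to where the machines have permission to act, since control of many distant jobs can be worth very little. We have not treated unequal servers or simultaneous attacks on several servers.

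## Appendix

### Preliminaries

The first two lemmas are standard exchange and monotonicity arguments for singleton congestion games (compare [15]). We prove them in the form we need.

**Lemma A.1.** *Let $z,z'$ be allocations of the same family of classes, with server 1 carrying more of this family in $z$ than in $z'$. There are servers $1=i_0,\dots,i_m$ and classes $j_1,\dots,j_m$ in the family such that $j_t$ uses $i_{t-1}$ in $z$ and $i_t$ in $z'$, and $i_m$ carries less of the family in $z$ than in $z'$.*

*Proof.* Let $R$ be the set of servers reachable from 1 by such steps. A class that uses $R$ in $z$ lies entirely in $R$ in $z'$. So $R$ carries at least as much in $z'$ as in $z$, and some server of $R$ makes up for server 1. ∎

Suppose the two allocations belong to schedules with delays $\ell$ and $\ell'$, and every $j_t$ is content in both. Then $\ell$ is nondecreasing along the path and $\ell'$ is nonincreasing, so

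$$\ell_{i_m}\ge\ell_1\quad\text{and}\quad\ell'_{i_m}\le\ell'_1. \tag{3}$$

Write $\sigma(y)=(y\tau(y))'$, a strictly increasing function. The marginal cost of server $i$ is $\sigma(x_i)$, plus $\alpha$ if $i=1$.

**Lemma A.2.** *Server 1 has the largest delay at $x^{\rm ne}$ and the largest marginal cost at $x^*$. Both loads satisfy $x_1\le1\le x_i$ for all $i\ne1$.*

*Proof.* Let $g_i$ denote delay in the first case and marginal cost in the second. Each class uses only servers that minimize $g$ on its access set.

Let $T$ be the set of maximizers of $g$. Every class using $T$ is confined to $T$, so $x(T)=\mu(T)\le|T|$. If $1\notin T$, the loads on $T$ are equal and at most 1, and all other loads are smaller. This contradicts $x(V)=n$.

Let $T'$ be the set of minimizers of $g$. Every class with access to $T'$ lies entirely in $T'$, so comparison with a balanced schedule gives $x(T')\ge|T'|$. If some $i\ne1$ had $x_i<1$, all loads on $T'$ would be below 1. This is a contradiction. ∎

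For a schedule with load $x$, define

$$U=\{i:\ell_i\ge\ell_1\}.$$

Every implementable schedule seals $U$. We also use the following fact, for $v\in\mathbb R^n$ and $\gamma\ge0$:

$$v_i-v_1\ge\gamma\ \text{ for all }i\in U\setminus\{1\}\quad\Longrightarrow\quad\|v\|^2\ge\gamma^2\left(1-\frac1{|U|}\right). \tag{4}$$

To see this, apply Cauchy–Schwarz with the vector equal to $1-|U|$ at server 1, to 1 on the rest of $U$, and to 0 elsewhere.

When $\tau(y)=y^d$, we have the identity

$$\mathcal C(x)=(d+1)\Phi(x)-d\alpha x_1. \tag{5}$$

Put $B(y,y')=\int_{y'}^{y}(\tau(t)-\tau(y'))\,dt\ge0$. The first-order optimality conditions for $x^{\rm ne}$ and $x^*$ show that every feasible load $x$ satisfies

$$\mathcal C^{\rm ne}-\mathcal C(x)\le d\alpha(x_1-x_1^{\rm ne})-(d+1)\sum_iB(x_i,x_i^{\rm ne}), \tag{6}$$

$$\mathcal C(x)-\mathcal C^*\ge(d+1)\sum_iB(x_i,x_i^*). \tag{7}$$

**Lemma A.3.** *Let $\tau(y)=y^d$. An implementable schedule with $\mathcal C(x)<\mathcal C^{\rm ne}$ has $x_1>x_1^{\rm ne}$ and $|U|\ge k$.*

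*Proof.* The first claim follows from (6). Apply Lemma A.1 to this schedule and a selfish one, using all classes. If every class on the path were human, (3) would give $\ell_{i_m}>\ell^{\rm ne}_{i_m}$. This is impossible because $x_{i_m}<x^{\rm ne}_{i_m}$.

The part of the path before its first machine class is therefore a human chain. Each class $j_t$ of this chain is content and uses $i_{t-1}$. So $i_{t-1}\in U$ implies $A_{j_t}\subseteq U$. By induction, $U$ contains the footprint. ∎

### Proof of Theorem 3.1

Here $2B(y,y')=(y-y')^2$. The coordinates of $v=x^*-x^{\rm ne}$ sum to zero, so $\|v\|^2\ge v_1^2\,n/(n-1)$. By (6),

$$\mathcal C^{\rm ne}-\mathcal C^*\le\alpha v_1-\frac{n}{n-1}v_1^2\le\frac{\alpha^2}{4}\left(1-\frac1n\right).$$

Suppose $\rho>0$, and let $x$ be the load of an implementable schedule of cost $\hat{\mathcal C}$. For $i\in U\setminus\{1\}$ we have $x_i-x_1\ge\alpha$, while Lemma A.2 gives $x^*_i-x^*_1\le\alpha/2$. By (7) and (4),

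$$\hat{\mathcal C}-\mathcal C^*\ge\|x-x^*\|^2\ge\frac{\alpha^2}{4}\left(1-\frac1{|U|}\right).$$

Dividing the two estimates gives

$$\rho\le\varphi(|U|,n), \tag{8}$$

and Lemma A.3 completes the upper bound.

For equality, take unit human classes with access $\{i,i+1\}$ for $1\le i<k$, and a machine class of mass $n-k+1$ with access $\{k,\dots,n\}$. The separation is $k$, and $p=n$. The balanced schedule that puts the $i$th human class on server $i$ seals $\{1,\dots,k\}$, so $q\le k$. Theorem 3.3(b), whose proof does not use this theorem, gives $\rho\ge\varphi(k,n)$ for $\alpha\le1$. ∎

### Proof of Theorem 3.2

All constants, including those implied by $\lesssim$ and $\gtrsim$, depend only on $d$.

*Upper bound.* Let $x$ be an implementable load with $\mathcal C(x)<\mathcal C^{\rm ne}$, and put $\Gamma=\mathcal C^{\rm ne}-\mathcal C^*$. By (6) and Lemma A.2, $\Gamma\le d\alpha$.

Lemma A.3 provides a server $i\in U\setminus\{1\}$. We have $\tau(x_i)-\tau(x_1)\ge\alpha$, while Lemma A.2 gives $\tau(x_i^*)-\tau(x_1^*)\le\alpha/(d+1)\le\alpha/2$. So some $h\in\{1,i\}$ has $|\tau(x_h)-\tau(x_h^*)|\ge\alpha/4$. Also $\tau(x_h^*)\le1+\alpha/2$.

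Restrict the integral $B(x_h,x_h^*)$ to the range where $\tau$ is within $\alpha/4$ of $\tau(x_h^*)$. On this range $\tau'\le d(1+\alpha)^{1-1/d}$. Taking $\tau$ as the integration variable and using (7), we obtain

$$d\alpha\ \ge\ \Gamma\ >\ \mathcal C(x)-\mathcal C^*\ \ge\ \frac{\alpha^2}{32(1+\alpha)^{1-1/d}}.$$

Hence $\alpha\lesssim1$ and $\Gamma\gtrsim\alpha^2$. By Lemma A.2, the coordinates of $x^*$ and $x^{\rm ne}$ are bounded by a constant. By (7), so are those of $x$. It follows that $B(x_i,x_i^{\rm ne})\gtrsim(\ell_i-\ell_i^{\rm ne})^2$ for every $i$.

Put $\Delta=x_1-x_1^{\rm ne}>0$ and $\eta=\ell_1-\ell_1^{\rm ne}$. By Lemma A.2, each $i\in U$ has $\ell_i-\ell_i^{\rm ne}\ge\eta$. Thus (6) and Lemma A.3 give, for a constant $c>0$,

$$0<\mathcal C^{\rm ne}-\mathcal C(x)\le d\alpha\Delta-ck\eta^2 .$$

The fraction recovered is therefore $\lesssim\Delta/\alpha$. We bound this in two cases.

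- If $\alpha\ge1/2$, use $\eta\ge\Delta^d$ to get $\Delta/\alpha\lesssim k^{-1/(2d-1)}$.
- If $\alpha<1/2$, then $\ell_1^{\rm ne}\ge1$ forces $x_1^{\rm ne}\ge1/2$. Hence $\eta\gtrsim\Delta$ and $\Delta/\alpha\lesssim1/k$.

*Lower bound.* Take $\alpha=1$, a unit human class with access $\{1,\dots,k\}$, and a machine class of mass $n-1$ with access $\{2,\dots,n\}$. The separation is $k$. With $g(y)=y^{d+1}-(d+1)y+d$, we have

$$\mathcal C(x)=n+x_1+\sum_ig(x_i).$$

Here $g\ge0$, and $g(y)\lesssim(y-1)^2$ on $[0,2]$. In particular $\mathcal C^*\ge n$.

The selfish load has a common value $y$ on servers $2,\dots,n$, with $(x_1^{\rm ne})^d+1=y^d$. As $n\to\infty$, we have $y\to1$ and $x_1^{\rm ne}\to0$, so $\mathcal C^{\rm ne}-n\to d$.

Let $\Delta>0$ satisfy $\Delta^d\le1/2$. Set $x_1=\Delta$ and $x_i=(1+\Delta^d)^{1/d}$ for $2\le i\le k$, and spread the remaining load evenly. For large $n$ this load is implementable. For a constant $c'\ge1$,

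$$\lim_{n\to\infty}(\mathcal C(x)-n)\le d-d\Delta+\Delta^{d+1}+c'k\Delta^{2d}\le d-\frac\Delta2+c'k\Delta^{2d}.$$

The choice $\Delta=(4c'k)^{-1/(2d-1)}$ satisfies $\Delta^d\le1/2$ and gives $\liminf_n\rho\ge\Delta/(4d)$. ∎

### Proof of Theorem 3.3

Given $K\ni1$, delete $K$ from the access set of every human class not confined to $K$. The schedules of this restricted system are exactly those that seal $K$. Let $\mu_K$ be its confined-mass function. By (1), $K$ is a quarantine if and only if $\mu_K(S)\le|S|$ for all $S$. Note that $\mu_K\ge\mu$, with equality on supersets of $K$.

**Lemma A.4.**

*(a) If a schedule seals $K\ni1$ and has $\|x-\mathbf 1\|\le\delta/\sqrt n$, then $K$ is a quarantine.*

*(b) Let $K$ be a smallest quarantine. Then $K\subseteq P$. Suppose $x(V)=n$, $x_1\ge1-\delta$, $x_i\ge1$ on $P\setminus\{1\}$, and $x_i=1$ outside $P$. Then $x$ is the load of a schedule that seals $K$.*

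*Proof.* (a) Otherwise some $S\ne V$ has $x(S)\ge\mu_K(S)\ge|S|+\delta$. Cauchy–Schwarz then gives $\|x-\mathbf 1\|\ge\delta/\sqrt{|S|}>\delta/\sqrt n$.

(b) Fix a balanced schedule that seals $K$. Let $S\ni1$ satisfy $\mu_K(S)=|S|$. Every class using $S$ is then confined to $S$ in the restricted system. Human classes using $K$ have unchanged access sets, so those using $K\cap S$ are confined to $K\cap S$. Thus $K\cap S$ is a quarantine, and minimality gives $K\subseteq S$. Consequently $\mu(S)=|S|$, and so $P\subseteq S$.

Since $|P|=\mu(P)\le\mu_K(P)\le|P|$, we may take $S=P$. This proves $K\subseteq P$.

It remains to check (1) in the restricted system.

- If $1\notin S$, then $x(S)\ge|S|\ge\mu_K(S)$.
- If $1\in S$ and $\mu_K(S)=|S|$, then $P\subseteq S$, so $x(S)=|S|$.
- Otherwise, $x(S)\ge|S|-\delta\ge\mu_K(S)$. ∎

Put $a=\tau'(1)>0$ and $b=\sigma'(1)\ge2a$, and let $\gamma=\alpha/a-\alpha/b>0$. For $S\ni1$, define

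$$w_S=\frac{\mathbf 1_S}{|S|}-\mathbf 1_{\{1\}},\qquad\text{so that}\quad\|w_S\|^2=1-\frac1{|S|}.$$

In Steps 1–3, $\alpha$ is sufficiently small.

*Step 1: the benchmarks.* Consider the loads $\mathbf 1+sw_P$. By the implicit function theorem, some $s^{\rm ne}=\alpha/a+o(\alpha)$ equalizes delays on $P$, and some $s^*=\alpha/b+o(\alpha)$ equalizes marginal costs on $P$. Both loads are feasible by Lemma A.4(b).

Both have $x(P)=\mu(P)$, so the classes using $P$ are confined to $P$. All other classes use servers of globally least delay and marginal cost. These two loads are therefore $x^{\rm ne}$ and $x^*$.

For feasible $x=\mathbf 1+O(\alpha)$, Taylor's theorem gives

$$\mathcal C(x)-\mathcal C^*=\nabla\mathcal C(x^*)\cdot(x-x^*)+\frac b2\|x-x^*\|^2+o(\alpha^2). \tag{9}$$

The first term on the right is nonnegative, and it vanishes if $x_i=1$ outside $P$. Hence

$$\mathcal C^{\rm ne}-\mathcal C^*=\frac b2\gamma^2\left(1-\frac1p\right)+o(\alpha^2). \tag{10}$$

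*Step 2: a policy.* Let $K$ be a smallest quarantine, and put $\hat x=x^*+\theta w_K$. If $q=1$, this is $x^*$. If $q\ge2$, the implicit function theorem provides $\theta=\gamma+o(\alpha)$ that equalizes delays on $K$. By Lemma A.4(b), some schedule with load $\hat x$ seals $K$. All humans are content in it:

- Those using $K$ are confined to $K$, where delays are equal.
- Those using $P\setminus K$ are confined to $P$ and do not use $K$. The servers of $P\setminus K$ have the least delay in $P$. For $q\ge2$ this follows from $\theta>0$, and for $q=1$ from $s^*<s^{\rm ne}$.
- The rest use only servers outside $P$, which have globally least delay.

By (9),

$$\hat{\mathcal C}-\mathcal C^*\le\frac b2\gamma^2\left(1-\frac1q\right)+o(\alpha^2). \tag{11}$$

*Step 3: no policy does better.* Take an implementable schedule of cost $\hat{\mathcal C}$, with load $x$. The function $y\tau(y)$ is strictly convex and has second derivative $b>0$ at 1. On $[0,n]$ it therefore exceeds its tangent at 1 by at least $c(y-1)^2$, for some $c>0$. Thus

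$$c\|x-\mathbf 1\|^2-\alpha\|x-\mathbf 1\|\le\mathcal C(x)-\mathcal C(\mathbf 1)\le\mathcal C^{\rm ne}-\mathcal C(\mathbf 1). \tag{12}$$

The right side is at most $\mathcal C^{\rm ne}-\mathcal C^*=O(\alpha^2)$, so $x=\mathbf 1+O(\alpha)$. The schedule seals $U$, so Lemma A.4(a) gives $|U|\ge q$.

For $i\in U\setminus\{1\}$, we have $x_i-x_1\ge\alpha/a-o(\alpha)$ and $x_i^*-x_1^*\le s^*$. Applying (4) to $x-x^*$ and using (9) gives the reverse of (11). Together with (10), this proves part (a).

*Step 4: linear delay.* Now $a=1$, $b=2$, $s^{\rm ne}=\alpha$ and $s^*=\theta=\gamma=\alpha/2$, and all error terms vanish. Steps 1 and 2 require only $\alpha\le\delta$. Direct substitution gives $\mathcal C^{\rm ne}=\mathcal C(\mathbf 1)=n+\alpha$.

Inequality (12) holds with $c=1$ and yields $\|x-\mathbf 1\|\le\alpha$. So Step 3 applies whenever $\alpha\le\delta/\sqrt n$. This proves part (b). ∎

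### Proof of Theorem 3.4

*The case $q=1$.* Let $h_1$ be the human load on server 1. The convex function $\mathcal C+\alpha h_1$ has partial derivative $2\ell_i$ with respect to human mass on server $i$. Its partial derivative with respect to machine mass is the marginal cost. Its minimizers are therefore exactly the team equilibria.

Put $K=\{1\}$. If $1\in S$, then $\mu_K(S)=\mu(S)\le x^*(S)$. If $1\notin S$, then $\mu_K(S)\le|S|\le x^*(S)$ by Lemma A.2. So some schedule with load $x^*$ seals $\{1\}$.

In that schedule, the only humans on server 1 are those with no alternative. It therefore minimizes $\mathcal C$ and $h_1$ simultaneously. Hence every minimizer of $\mathcal C+\alpha h_1$ is optimal.

*The case $q\ge2$.* Let $\alpha\le\delta/\sqrt n$, and suppose a team equilibrium has $\mathcal C(x)<n+\alpha$. With $y=x-\mathbf 1$, this reads $\|y\|^2+\alpha y_1<0$. Hence $\|y\|<\alpha$. Define

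$$X=\{i:x_i=x_1+\alpha\},\qquad Y=\{i:x_i=x_1+\alpha/2\},\qquad W=\{1\}\cup X\cup Y.$$

Partition $V$ into $W$ and the sets of equal load in $V\setminus W$. Human classes equalize delay on the servers they use, and machine classes equalize marginal cost. So each class lies within one block.

For each block $S$, the load $x(S)$ is thus the mass of a family of classes. Also $|x(S)-|S||\le\sqrt n\,\|y\|<\delta$. The definition of $\delta$ forces $x(S)=|S|$. Consequently $y=0$ outside $W$, and $y(W)=0$.

Put $u=|X|$, $m=|Y|$ and $N=1+u+m$. Then

$$y_1=-\frac{\alpha(u+m/2)}{N},\qquad\|y\|^2=\alpha^2\left(u+\frac m4-\frac{(u+m/2)^2}{N}\right),$$

and so

$$\|y\|^2+\alpha y_1=\frac{\alpha^2m(u-1)}{4N}.$$

This is negative only if $u=0$. In that case $y_1>-\alpha/2$, so $\ell_1>1$ and $U=\{1\}$. Lemma A.4(a) now gives $q=1$, a contradiction.

Finally, $p\ge q\ge2$, so the linear case of (10) gives $\mathcal C^*<n+\alpha$. Strong emergent security therefore fails. ∎

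### Proof of Theorem 3.5

We use (5) in the form $\mathcal C=2\Phi-\alpha x_1$.

*Every feasible point of a program yields a policy that is at least as good.* Let $z$ be feasible for $Q(K)$. Keep its machine allocation and let the humans respond, obtaining $z'$. Then $\Phi(x')\le\Phi(x)$.

Suppose $x_1>x'_1$, and apply Lemma A.1 to the human classes. Since $z$ seals $K$, the path stays in $K$ and its classes are confined to $K$. They are content in $z$, because delays on $K$ are equal. They are also content in $z'$. By (3), $x_{i_m}>x'_{i_m}$. But the human load on $i_m$ rose and the machine load did not change, a contradiction.

Hence $x'_1\ge x_1$, and so $\mathcal C(x')\le\mathcal C(x)$. In particular $\hat{\mathcal C}\le Q(K)$.

*In an implementable schedule $z$ of cost $\hat{\mathcal C}$, server 1 has the largest delay.* Let $\Lambda$ be the largest delay, and $T$ the set of servers attaining it. Since $\sum_i\ell_i=n+\alpha$, we have $\Lambda>1$.

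Suppose $1\notin T$. Then $x(T)>|T|\ge\mu(T)$, so some class uses a server $i\in T$ and can access a server $i'\notin T$. This class is not content, so it is a machine class. Move a mass $\eta$ of it from $i$ to $i'$, where

$$0<\eta<\Lambda-\max\{\ell_1,\ell_{i'}\}.$$

This changes $\Phi$ by $\eta^2-\eta(\Lambda-\ell_{i'})<0$. Let the humans respond, obtaining an implementable $z'$ with $\Phi(x')<\Phi(x)$.

If $x_1>x'_1$, the human load on server 1 fell. Lemma A.1 for the human classes, together with (3), gives a server $h$ whose human load rose and for which

$$\ell'_h\le\ell'_1<\ell_1\le\ell_h .$$

The total load on $h$ fell, so $h=i$. But then $\ell'_h>\Lambda-\eta>\ell_1$, which is impossible.

Hence $x'_1\ge x_1$ and $\mathcal C(x')<\hat{\mathcal C}$. This contradiction shows that $1\in T$.

*Conclusion.* An optimal implementable schedule thus has equal delays on $U$ and seals $U$. So $Q(U)\le\hat{\mathcal C}$, which proves the formula. If $\rho\ge\varepsilon$, then (8) gives $|U|\le1/\varepsilon$.

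The algorithm solves $Q(K)$ for every $K\ni1$ with $|K|\le1/\varepsilon$. It returns the best of the resulting policies and the selfish policy. This is optimal if $\rho\ge\varepsilon$. Otherwise its recovery is at least $0>\rho-\varepsilon$. ∎

### Proof of Theorem 3.6

By Theorem 3.5, a set $K$ with $Q(K)<\mathcal C^{\rm ne}$ certifies $\rho>0$, and such a set exists whenever $\rho>0$. Both quantities are computable by convex quadratic programming, so the problem is in NP.

We reduce from Partitioned Subgraph Isomorphism. The input is a pattern graph $H$ and a host graph $G$ whose vertices are colored by the vertices of $H$. The task is to choose one host vertex of each color so that every pattern edge is realized. This is NP-hard, since complete patterns give Multicolored Clique. Marx [16, Corollary 6.3] proved that, under ETH, it has no algorithm running in time $f(H)|V(G)|^{o(\kappa/\log\kappa)}$, where $\kappa=|E(H)|$ and $f$ is arbitrary.

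We may assume that $H$ has no isolated vertices, that every host edge lies over a pattern edge, and that every pattern edge has a host edge over it. Let $\nu=|V(H)|\le2\kappa$ and $q_0=1+2\kappa+\nu$. Add isolated host vertices until $|V(G)|\ge2q_0$.

*Construction.* The server set is the disjoint union $\{1\}\cup E(H)\cup V(G)\cup E(G)$. The classes are as follows.

| Class | Type | Mass | Access set |
|---|---|---|---|
| Root | human | $1$ | $\{1\}\cup E(H)$ |
| One for each host edge $e=uv$, lying over the pattern edge $\bar e$ | human | $1$ | $\{\bar e,e,u,v\}$ |
| Universal | human | $\lvert V(G)\rvert-\nu$ | all servers |
| Machine | machine | $\kappa+\nu$ | $V(G)\cup E(G)$ |

Choose any $\nu$ host vertices, and one host edge over each pattern edge. Put the root on server 1. Put the class of each chosen edge $e$ on $\bar e$, and the class of each other edge $e$ on $e$. Put the machine class on the chosen vertices and edges, and the universal class on the remaining vertices. This schedule is balanced.

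In this schedule, a tight set containing server 1 must contain $E(H)$, then the chosen edges, and then the machine's whole access set. Hence $p=n$.

*A copy of $H$ gives positive recovery.* Choose the vertices and edges of the copy. Together with server 1 and $E(H)$, they form a set of size $q_0$ that the above schedule seals. Since $\delta=1$ and $n\ge2q_0$, Theorem 3.3(b) gives

$$\rho\ge\varphi(q_0,n)\ge\frac1{2q_0}.$$

*Positive recovery gives a copy of $H$.* Take an implementable schedule of cost $\hat{\mathcal C}$. By (8), $U\ne V$, so the universal class does not use $U$. By the proof of Theorem 3.5, all servers of $U$ have the same delay $\Lambda>1$. Since $\alpha\le1$,

$$x(S)=\Lambda|S|-\alpha>|S|-1\quad\text{whenever }1\in S\subseteq U. \tag{13}$$

Taking $S=\{1\}$ shows that the root uses server 1, and hence $E(H)\subseteq U$.

Let $E'$ be the set of host edges whose classes are confined to $U$, and let $V'$ be the set of their endpoints. For each pattern edge, apply (13) to the set consisting of that edge and server 1. The root alone cannot supply this load, so some edge of $E'$ lies over the pattern edge. In particular, $V'$ contains every color.

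Now take $S=\{1\}\cup E(H)\cup E'\cup V'$, a subset of $U$. Only the root, the classes of $E'$ and the machine class can use it. By (13),

$$\kappa+|E'|+|V'|<x(S)\le1+|E'|+\kappa+\nu .$$

So $|V'|\le\nu$. Thus $V'$ has exactly one vertex of each color, and $E'$ realizes every pattern edge. This proves NP-hardness.

Finally, put $\varepsilon=1/(3q_0)=\Theta(1/\kappa)$. A policy with recovery at least $\rho-\varepsilon$ beats the selfish cost exactly when $G$ contains a copy of $H$, and its induced cost is computable in polynomial time. The running time in the theorem would therefore contradict Marx's bound. ∎
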